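# The Price of Balancing in Two-Armed Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balanced contextual bandits refit their outcome models with inverse propensity weights that are recomputed for all past observations and clipped at a threshold $\gamma$. We determine the regret this costs, up to logarithms, for two arms, a fixed ridge penalty and i.i.d. contexts from a fixed finite set. On well-specified instances, balanced linear Thompson sampling with the best constant sampling scale has worst-case regret $\min\{\gamma^{-1/2}T^{1/2},T^{3/4}\}$. Among all rules that give the arm with the higher balanced estimate probability at least one half, the best guarantee at confidence $1-1/T$ is $\min\{\gamma^{-1/4}T^{1/2},T^{2/3}\}$. Keeping $\gamma$ constant forfeits robustness: all such rules have regret $\Omega(\gamma T)$ on a mis-specified instance whose least-squares policy is optimal. Finally, with adaptively chosen real-valued contexts and unpenalized logistic propensities, balanced linear UCB can have linear regret in a well-specified model, for every fixed $\gamma\in(0,1)$ and every constant confidence radius.

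## 1 Introduction

A contextual bandit learns which treatment suits which individual while it assigns the treatments. As it learns, each arm's data come to over-represent the contexts in which that arm is favored. If the outcome model is mis-specified, this selection biases the fit and hence the later assignments.

Dimakopoulou, Zhou, Athey and Imbens [1] address this problem by *balancing*. After every round, each past observation is weighted by the inverse of its current propensity score, clipped at a threshold $\gamma$. Their algorithms, balanced linear Thompson sampling (BLTS) and balanced linear UCB (BLUCB), perform well on a large benchmark. Their Theorem 1 states regret bounds of order essentially $\sqrt T$, as for the unweighted algorithms [2, 3]. The threshold is absorbed into the constants, so the theorem does not say how much balancing a learner can afford.

We answer this question for two arms, a fixed ridge penalty and i.i.d. contexts from a fixed finite set. Call an assignment rule *faithful* if it gives the arm with the higher balanced estimate probability at least one half. On well-specified instances, at confidence $1-1/T$, the following worst-case rates are sharp up to logarithms.

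| Assignment rule | Threshold $\gamma$ | No clipping |
|---|---|---|
| BLTS, best constant sampling scale | $\min\{\gamma^{-1/2}T^{1/2},\,T^{3/4}\}$ | $T^{3/4}$ |
| Best faithful rule | $\min\{\gamma^{-1/4}T^{1/2},\,T^{2/3}\}$ | $T^{2/3}$ |

Three contexts in the plane suffice for both lower bounds, and the first row also holds in expectation. Better exploration therefore removes part of the price of balancing, but no faithful rule removes all of it.

We then show that a small threshold is necessary for robustness. Every tuning of BLTS that learns a certain mis-specified instance, whose least-squares policy is optimal, has regret $\tilde\Omega(T^{3/4})$ on a well-specified one. This exponent is attained. Lastly, [1] allows adaptively chosen contexts. We show that with unpenalized logistic propensities, the guarantee stated for BLUCB fails in that generality, even for constant $\gamma$.

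To our knowledge, these are the first regret lower bounds in terms of the clipping threshold. Importance weighted regression is evaluated empirically in [4], and the instability of inverse propensity estimates in adaptive experiments is well known [5]. Chen, Lu and Song [6] show that weighted least squares recovers the best linear approximation under $\varepsilon$-greedy assignment with $\varepsilon$ bounded away from zero; see [7] for recent work on inference under mis-specification. The lower bounds of [8, 9] are driven by the error of the linear model. In our instances the model is correct, or at least yields the optimal policy.

Several of our tools are borrowed. The $T^{2/3}$ rate of uniform exploration is classical [10], and our optimal rule uses a geometric grid of the kind developed for batched bandits [11]. The BLUCB example uses the bisection strategy for thresholds [12], which also appears in attacks on random sampling [13].

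## 2 Balanced Designs in Contextual Bandits

There are two arms and $T$ rounds. In round $t$ the learner sees a context $x_t$, assigns $a_t\in\{1,2\}$ and observes that arm's reward. With $\mu_a(x)$ denoting the mean reward, the regret is
$$R(T)=\sum_{t=1}^T\Big(\max_a\mu_a(x_t)-\mu_{a_t}(x_t)\Big).$$
An instance is *linear* if $\mu_a(x)=x^\top\theta_a$ with $\|\theta_a\|\le1$. The next assumption holds everywhere except in Theorem 4.

**Assumption 1.** Contexts are i.i.d. from a distribution $\pi$ whose support $\mathcal X$ is a finite set of nonzero vectors in the unit ball of $\mathbb R^d$. In each *cell* $(a,x)$, rewards are i.i.d. with mean $\mu_a(x)\in[-1,1]$ and 1-sub-Gaussian noise.

The distribution $\pi$ and the ridge penalty $\lambda>0$ are fixed. Positive constants $c,C$ depend only on them and may change between occurrences, and we assume $T\ge C$. The tuning parameters and the rewards may depend on $T$.

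### 2.1 Model Estimation

Let $p_t(a\mid x)$ be the probability, given the past, that round $t$ assigns $a$ if $x$ arrives. Following [1, Section 2.3], the propensity score averages these probabilities over time. For $\gamma\in[0,1]$, set
$$P_t(a,x)=\sum_{s\le t}p_s(a\mid x),\qquad w_t(a,x)=\frac1{\max\{\gamma,\;P_t(a,x)/t\}}.$$
Let $n_t(a,x)$ and $\bar r_t(a,x)$ be the cell's count and average reward, and let $W_t=w_tn_t\ge n_t$ be its total weight. The balanced estimate is
$$B_{a,t}=\lambda I+\sum_xW_t(a,x)\,xx^\top,\qquad \hat\theta_{a,t}=B_{a,t}^{-1}\sum_xW_t(a,x)\,\bar r_t(a,x)\,x,$$
with $\hat\theta_{a,0}=0$. Taking $\gamma=1$ gives ordinary ridge regression. We write $\delta(x)=\mu_1(x)-\mu_2(x)$ and $\hat\delta_t(x)=x^\top(\hat\theta_{1,t}-\hat\theta_{2,t})$.

### 2.2 Treatment Assignment Rules

BLTS with scale $\alpha>0$ assigns uniformly until both arms have been played. It then draws each arm's parameter from $N(\hat\theta_{a,t},\alpha^2B_{a,t}^{-1})$ and acts greedily on the draws. Thus
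$$p_{t+1}(1\mid x)=\Phi\Big(\frac{\hat\delta_t(x)}{\alpha s_t(x)}\Big),\qquad s_t(x)^2=\sum_ax^\top B_{a,t}^{-1}x.$$

**Definition 1.** A rule is *faithful* if $p_{t+1}(1\mid x)\ge\frac12$ whenever $\hat\delta_t(x)\ge0$, and $p_{t+1}(2\mid x)\ge\frac12$ whenever $\hat\delta_t(x)\le0$.

A faithful rule may otherwise use the history arbitrarily. With ties split evenly, examples include $\varepsilon$-greedy, softmax, inverse gap weighting, and Gaussian Thompson sampling with any data-dependent covariance.

**Remark 1.** The pseudocode in [1] refits only the arm just played and multiplies the covariance by a residual sum of squares. For BLTS and BLUCB we follow the text of [1], which refits every arm, and its regret analysis, which treats the residual factor as a constant.

## 3 The Price of Balancing

### 3.1 A Three-Context Example

Let $\pi_3$ be uniform on $u_z=(1,z)/\sqrt2$ for $z\in\{-1,0,1\}$. For $0<\epsilon\le\Delta\le\frac12$, consider the linear instance
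$$\mu_1(u_z)=\Delta z-\epsilon,\qquad\mu_2(u_z)=0.\tag{1}$$
We describe the mechanism informally here; the proofs are in Appendix A.

Arm 1 is clearly inferior at $u_{-1}$, so the learner abandons that cell after some number $n$ of observations. Balancing then raises their weights until they represent a third of the population or the clip binds. Their noise consequently moves the fit at $u_0$ by about
$$\min\{1/\sqrt n,\ \sqrt n/(\gamma T)\},$$
however often $u_0$ itself is sampled. If $\epsilon$ is smaller than this, the learner can be wrong at $u_0$ for most of the horizon.

The damage peaks at $n\approx\gamma T$. BLTS abandons the cell at $n\approx\alpha^2/\Delta^2$, so a suitable $\Delta$ places it at the peak unless $\alpha$ is large. A better rule stops well before the peak or continues well past it.

### 3.2 Theoretical Guarantees and Limits

Define
$$\Gamma=\min\{\gamma^{-1/2},T^{1/4}\},\qquad\Lambda=\min\{\gamma^{-1/4},T^{1/6}\}.$$

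**Theorem 1.** *Under Assumption 1, for every $\gamma\in[0,1]$:*

1. *For every $\alpha>0$ there is a linear instance on $\pi_3$ where BLTS has $R(T)\ge c\,\Gamma\sqrt T/\log T$ with probability at least $c$. If $\alpha\ge\sqrt{\log T}$, the factor $1/\log T$ can be dropped.*
2. *With $\alpha=\Gamma\log T$, BLTS has $R(T)\le C\,\Gamma\sqrt T\log^{3/2}T$ with probability at least $1-1/T$ on every linear instance.*

The following faithful rule restricts the times at which a cell can be abandoned.

> **Algorithm 1: Balanced assignment with checkpoints**
>
> 1. Set $g=\min\{\frac12,\max\{\gamma,T^{-2/3}\}\}$, $N_1=g^{3/2}T$ and $N_2=g^{1/2}T$.
> 2. Let $t_1<\dots<t_J$ be the numbers $\lceil g^{2i}N_1\rceil$ over integers $i\ge0$ with $g^{2i}N_1\ge2\log^3T$ (possibly $J=0$). Set $t_{J+1}=\lceil N_2\rceil$.
> 3. Start with all contexts *open*. Assign open contexts uniformly. Assign *closed* contexts greedily by the current balanced estimate, splitting ties evenly.
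> 4. After round $t_j$, $j\le J$, close every $x$ with $|\hat\delta_{t_j}(x)|>(\log T)/\sqrt{t_j}$. After round $t_{J+1}$, close all contexts.

**Theorem 2.** *Under Assumption 1, for every $\gamma\in[0,1]$:*

1. *There is a linear instance on $\pi_3$ where every faithful rule has $R(T)\ge c\,\Lambda\sqrt T$ with probability at least $T^{-7/8}$.*
2. *Algorithm 1 has $R(T)\le C\,\Lambda\sqrt T\log^{3/2}T$ with probability at least $1-1/T$ on every linear instance.*

**Remark 2.** The lower bound in Theorem 2 applies even to a rule that knows the instance. It limits high-probability guarantees, which is the kind stated in [1]. We do not claim it for expected regret.

## 4 Additional Considerations

### 4.1 The Effect of Clipping under Mis-Specification

Theorems 1 and 2 suggest keeping $\gamma$ constant. But balancing is meant to recover the *least-squares policy*, which is greedy for the $L^2(\pi)$ projections of $\mu_1$ and $\mu_2$ onto linear functions. A constant threshold defeats this purpose.

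**Theorem 3.** *There is a fixed mis-specified instance $\mathcal I$, with four equally likely contexts in $\mathbb R^2$, whose least-squares policy is optimal at every context. On $\mathcal I$, with probability at least $1-1/T$:*

1. *Any faithful rule has $R(T)\ge c\gamma T$.*
2. *BLTS has $R(T)\ge cT$ if $\alpha^2\log T+\log^3T\le c\gamma T$.*

**Corollary 1.** *If a sequence of tunings $(\alpha_T,\gamma_T)$ gives BLTS expected regret $o(T)$ on $\mathcal I$, then its worst-case expected regret over linear instances on $\pi_3$ is $\Omega(T^{3/4}/\log T)$.*

*Conversely, under Assumption 1, the tuning $\gamma=0$, $\alpha=T^{1/4}\log T$ gives expected regret $\tilde O(T^{3/4})$ on linear instances. On any fixed instance whose least-squares policy has no ties, it departs from that policy in $\tilde O(\sqrt T)$ rounds in expectation, with an instance-dependent constant.*

### 4.2 The Effect of Estimating the Propensity Score

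BLUCB starts in the same way as BLTS and then maximizes $x^\top\hat\theta_a+\alpha(x^\top B_a^{-1}x)^{1/2}$. Its weights are $1/\max\{\gamma,\hat p_a(x)\}$, where $\hat p$ comes from a logistic regression of all past assignments on their contexts. We take the maximum likelihood fit. Under complete separation, the fitted probabilities of the observed arms take their limiting value 1.

**Theorem 4.** *Fix $\gamma\in(0,1)$ and $\lambda>0$. There is $c=c(\gamma,\lambda)>0$ such that the following holds for all large $T$ and every $\alpha>0$. On some linear instance in $\mathbb R^2$, with i.i.d. noise bounded by 1 for each arm and contexts in the unit ball chosen from the past history, BLUCB has $R(T)\ge cT$ with probability at least $c$.*

**Remark 3.** Such contexts are allowed by [1, Remark 1], and unweighted UCB with a suitable radius has regret $\tilde O(\sqrt T)$ on them [3]. The proof in [1] uses a martingale inequality that requires each weight to be fixed before its reward is seen. Recomputed weights lack this property: although the propensity model never reads the rewards, later contexts can carry information about them. Our example uses covariate values that are doubly exponentially small, and it says nothing about penalized logistic regression.

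## 5 Closing Remarks

Balancing lets a few abandoned observations keep their influence on the fit. For two arms and finitely many contexts, the resulting regret is polynomial in $1/\gamma$, while robustness requires $\gamma$ to vanish. Controlling when cells are abandoned halves the exponent of $1/\gamma$, and no faithful rule has a better exponent at confidence $1-1/T$. Matching upper bounds for continuous contexts, the effect of tuning $\lambda$ with $T$, and the best expected regret of faithful rules are left open.

## Appendix A: Regret Bound Proofs

### A.1 Auxiliary Results

Write $\ell=\log T$. We draw each cell's noise sequence in advance and let $S_k(a,x)$ be the sum of its first $k$ terms. The cell's average noise is $\bar\eta_t=S_{n_t}/n_t$, taken to be 0 if $n_t=0$. Define two events, each required for all cells and all $t,k\le T$:
$$\mathcal N:\ |n_t-\pi(x)P_t|\le\pi(x)P_t/\ell+3\ell^2,\qquad\qquad\mathcal S_\sigma:\ |S_k|\le\sigma\sqrt{6k\ell}.$$

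**Lemma 1.** *Fix a rule and condition on the noise sequences. For any cell, $\xi\in\mathbb R$ and $b>0$, with probability at least $1-e^{-b}$,*
$$\xi n_t\le(e^\xi-1)\pi(x)P_t+b\quad\text{for all }t.\tag{2}$$
*The event $\mathcal N$ has conditional probability at least $1-CT^{-3}$. If the noise is $\sigma$-sub-Gaussian, then unconditionally $\mathbb P(\mathcal S_\sigma)\ge1-CT^{-2}$.*

*Proof.* Round $t$ falls in the cell with conditional probability $\pi(x)p_t(a\mid x)$. Hence $\exp(\xi n_t-(e^\xi-1)\pi(x)P_t)$ is a supermartingale, and Ville's inequality gives (2). For $\mathcal N$, take $\xi=\pm1/\ell$ and $b=3\ell$, and use $e^\xi-1\le\xi+\xi^2$. The last claim is a union bound. ∎

On $\mathcal N$ we will repeatedly use
$$n_t=(1+O(1/\ell))\,\pi(x)P_t\quad\text{whenever }\max\{n_t,P_t\}\ge\ell^3.\tag{3}$$
In particular, the uniform start of BLTS is over by round $\lceil2\ell^3\rceil$.

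Fix an arm and a round, and drop them from the notation. On a linear instance,
$$\hat\theta-\theta=B^{-1}\Big(\sum_yW(y)\bar\eta(y)\,y-\lambda\theta\Big).\tag{4}$$

**Lemma 2.** *We have $x^\top B^{-1}x\le1/W(x)$, $\ W(x)\|B^{-1}x\|\le C$, and $\|\hat\theta\|_B^2\le\sum_yW(y)\bar r(y)^2$. On a linear instance,*
$$\|\hat\theta-\theta\|_B\le\sqrt\lambda+\Big(\sum_yW(y)\bar\eta(y)^2\Big)^{1/2},\tag{5}$$
$$|x^\top(\hat\theta-\theta)|\le\frac C{W(x)}+C\sum_y\min\Big\{1,\frac{W(y)}{W(x)}\Big\}|\bar\eta(y)|.\tag{6}$$

*Proof.* The first bound follows from $B\succeq W(x)xx^\top$. Cauchy–Schwarz gives $\|\sum_yW(y)b_yy\|_{B^{-1}}^2\le\sum_yW(y)b_y^2$ for any numbers $b_y$. This proves the third bound and (5).

The vector $W(x)B^{-1}x$ solves a weighted least-squares problem. Its rows are the contexts and the coordinate vectors, and its response is the indicator of row $x$. A weighted least-squares solution is a convex combination of the solutions of the nonsingular square subsystems [14]. These are finitely many and do not depend on the weights, which proves the second bound. It follows that $|x^\top B^{-1}y|\le C/\max\{W(x),W(y)\}$, and (4) gives (6). ∎

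**Lemma 3.** *There is $c_0>0$ such that, if $|\mu_a|\le m$ and $\tau m^2+\sigma^2\ell\le c_0\alpha^2$, then on $\mathcal S_\sigma$ BLTS has $p_t(a\mid x)\ge\frac14$ for all cells and all $t\le\min\{\tau,T\}$.*

*Proof.* If the claim holds through round $t<\tau$, all weights are at most 4. By Lemma 2, for small $c_0$,
$$\|\hat\theta_{a,t}\|_{B_{a,t}}^2\le8\tau m^2+48|\mathcal X|\sigma^2\ell\le\alpha^2/8.$$
Hence $|\hat\delta_t(x)|\le\alpha s_t(x)/2$, and $\Phi(-\frac12)>\frac14$ completes the induction. ∎

Finally, on $\pi_3$, inverting the $2\times2$ matrix $B$ gives
$$u_0^\top B^{-1}u_{-1}=\frac{\lambda+W(u_1)}{2\det B}.\tag{7}$$

### A.2 Proof of Theorem 1

*Step 1: Large scales.* Take noiseless rewards $\mu_1\equiv-m$ and $\mu_2\equiv0$, with $m=\min\{\frac12,\alpha\sqrt{c_0/T}\}$. Lemma 3 applies with $\tau=T$. So on $\mathcal N$, for any $\alpha$,
$$R(T)\ge c\min\{T,\alpha\sqrt T\}.\tag{8}$$
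This proves part 1 when $\alpha\ge\Gamma$.

*Step 2: Very small scales.* Let arm 1 pay $N(\frac12,1)$ and arm 2 pay 0 at every context. With constant probability, round 1 assigns arm 1 to $u_0$ and returns at most $-1$, and round 2 assigns arm 2. Until arm 1 is played again, $\hat\delta_t\le-1/(1+2\lambda)$ and $s_t^2\le2/\lambda$ at all three contexts. If $\alpha\le c_1/\sqrt\ell$ with $c_1$ small, arm 1 then has probability at most $T^{-2}$ per round. So $R(T)\ge(T-1)/2$ with constant probability.

*Step 3: The main instance.* Suppose $c_1/\sqrt\ell<\alpha<\Gamma$. Put $N=T/\Gamma^2=\max\{\gamma T,\sqrt T\}$, so that $\alpha\le\sqrt N$. Take instance (1) with $N(0,\sigma^2)$ noise in every cell and
$$\Delta=\frac{\kappa_1\alpha}{\sqrt N},\qquad\sigma=\kappa_2\min\Big\{1,\frac\alpha{\sqrt\ell}\Big\},\qquad\epsilon=\frac{\kappa_3\sigma}{\sqrt N}.$$
Here $\kappa_1,\kappa_2,\kappa_3$ are small constants chosen in this order. We have $\epsilon T=\kappa_3\sigma\Gamma\sqrt T$, where $\sigma\ge c/\ell$ always and $\sigma=\kappa_2$ if $\alpha\ge\sqrt\ell$. It therefore suffices to show that $R(T)\ge c\epsilon T$ with constant probability.

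Work on $\mathcal N\cap\mathcal S_\sigma$. Lemma 3 applies with $\tau=\lceil4N\rceil$ and $m=2\Delta$. If $\tau>T/2$, it already gives $R(T)\ge c\Delta T$, so assume $\tau\le T/2$.

For $t\ge\tau$, every cell has $P_t\ge N\ge\gamma t$, so the clip is inactive. By (3),
$$n_t\ge N/4,\qquad W_t=tn_t/P_t\in[t/4,t/2],\qquad ctI\preceq B_{a,t}\preceq CtI.\tag{9}$$

*Step 4: One cell is abandoned.* For $t\ge\tau$, every cell has $|\bar\eta_t|\le5\kappa_2\alpha/\sqrt N$. By (4) and (9), if $\kappa_2/\kappa_1$ is small,
$$\|\hat\theta_{a,t}-\theta_a\|\le C\big(\max|\bar\eta_t|+\Delta/t\big)\le\Delta/4.$$
Hence $\hat\delta_t(u_{-1})\le-\Delta/2$, while $s_t\le C/\sqrt t$. Thus $p_{t+1}(1\mid u_{-1})\le\exp(-c\kappa_1^2t/N)$. Summing over $t$ and using (3) gives $n_T(1,u_{-1})\le C_1N$ for a constant $C_1\ge1$.

*Step 5: Its noise persists.* Let $\mathcal F$ be the event that

- $S_k(1,u_{-1})/k\ge\sigma/\sqrt N$ for $N/4\le k\le C_1N$, and
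- $|S_k|/k\le\kappa_3\sigma/\sqrt N$ for all $k\ge N/4$ in the other five cells.

Comparing covariances shows that $(\sqrt N S_k/(\sigma k))_k$ has the law of $(Z(N/k))_k$ for a standard Brownian motion $Z$. The events $\{Z\ge1\text{ on }[1/C_1,4]\}$ and $\{|Z|\le\kappa_3\text{ on }[0,4]\}$ have positive probability, and the cells are independent. Hence $\mathbb P(\mathcal F\cap\mathcal N\cap\mathcal S_\sigma)\ge c$.

By (7) and (9), the coefficient of $\bar\eta_t(1,u_{-1})$ in $\hat\delta_t(u_0)$ is at least some $c_2>0$. The other five coefficients are at most $C$ in absolute value. Neither constant depends on the $\kappa_i$. So on this event, for $t\ge T/2$,
$$\hat\delta_t(u_0)\ge-\epsilon+(c_2-C\kappa_3)\frac\sigma{\sqrt N}-\frac{C\Delta}T>0,$$
because $\kappa_3$ is small and $\Delta/T=o(\sigma/\sqrt N)$. Therefore $P_T(1,u_0)\ge T/5$, and (3) gives $R(T)\ge c\epsilon T$. This proves part 1.

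*Step 6: The upper bound.* Let $\alpha=\Gamma\ell$ and work on $\mathcal N\cap\mathcal S_1$. We claim that all weights are at most $4\Gamma^2$. For $\gamma\ge T^{-1/2}$ the clip ensures this. Otherwise, Lemma 3 with $\tau=\lceil4\sqrt T\rceil$ gives $P_t\ge\min\{t/4,\sqrt T\}$, which suffices.

By (5), $\|\hat\theta_a-\theta_a\|_{B_a}\le C\Gamma\sqrt\ell\le\alpha/3$, so $|\hat\delta_t-\delta|\le\alpha s_t/2$. An optimal arm therefore always has probability at least $\frac14$. By (3), its count at each context is at least $ct$ once $t\ge4\ell^3$.

Except with probability $T^{-2}$, no round assigns an arm whose probability is at most $T^{-3}$. In that case, if round $t+1$ assigns a suboptimal arm $a$ to $x$ and $t\ge4\ell^3$, then
$$|\delta(x)|\le C\alpha\sqrt\ell\,s_t(x)\le C\alpha\sqrt{\ell/(1+n_t(a,x))}.$$
Summing within each cell gives $R(T)\le C\ell^3+C\alpha\sqrt{\ell T}$. ∎

### A.3 Proof of Theorem 2

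For the lower bound, let $g=\max\{\gamma,T^{-2/3}\}$, $N_1=g^{3/2}T$ and $N_2=g^{1/2}T$. Then $1\le N_1\le N_2\le T$ and
$$\frac{N_2}{\sqrt{N_1}}=\frac{\sqrt{N_1}}g=\frac T{\sqrt{N_2}}=\Lambda\sqrt T.\tag{10}$$
Take instance (1) with $\Delta=\kappa_1/\sqrt{N_1}$ and $\epsilon=\kappa_2/\sqrt{N_2}$, for small constants with $\kappa_2\le\kappa_1/2$. The cell $A=(1,u_{-1})$ has standard Gaussian noise, and all other cells are noiseless. Thus $\hat\theta_{2,t}=0$ and $\|\theta_1\|\le2\Delta$.

*Step 1: A persistent noise path.* Let $\mathcal D=\{S_k(A)\ge\sqrt k/4\text{ for all }k\le T\}$. Let $\mathbb Q$ be the law under which the $i$th noise term is shifted by $h_i=1/(4\sqrt i)$, for $i\le T$.

By Sparre Andersen's theorem [15], a centered Gaussian walk stays positive for $T$ steps with probability $\binom{2T}T4^{-T}\ge1/(2\sqrt T)$. Since $\sum_{i\le k}h_i\ge\sqrt k/4$, we get $\mathbb Q(\mathcal D)\ge1/(2\sqrt T)$. Hölder's inequality gives $\mathbb Q(\mathcal D)\le e^{\|h\|^2}\mathbb P(\mathcal D)^{2/3}$, and $\|h\|^2\le(1+\ell)/16$. Hence $\mathbb P(\mathcal D)\ge cT^{-27/32}$.

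Condition on any noise sequence in $\mathcal D$. Since $27/32<7/8$, it remains to prove the regret bound with constant conditional probability.

*Step 2: Controlling the weights.* Faithfulness forces $p_1\equiv\frac12$. So $P_t\ge\frac12$ in every cell, and round 1 falls in $A$ with probability $\frac16$. Apply (2) with $b=5$, taking $\xi=1$ for the three cells of arm 1 and $\xi=-1$ for $A$.

With probability at least $\frac16-4e^{-5}-CT^{-3}>\frac18$, round 1 falls in $A$, these four inequalities hold, and $\mathcal N$ holds. Work on this event. For all $t\ge1$, the cells of arm 1 have $n_t\le11P_t$, and $n_t(A)\ge P_t(A)/30$. Consequently
$$B_{1,t}\preceq CtI,\qquad W_t(A)\ge\min\{n_t(A)/g,\ t/30\}.\tag{11}$$

*Step 3: The rule must sample $A$.* We show by induction that $\hat\delta_t(u_{-1})\ge0$ for $t\le N_1$. If this holds before $t$, then $P_t(A)\ge t/2$ and $n_t(A)\ge t/60$. Hence $W_t(A)\bar\eta_t(A)\ge S_{n_t(A)}(A)\ge c\sqrt t$. By (4) and (11),
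$$\hat\delta_t(u_{-1})\ge c/\sqrt t-2\|\theta_1\|\ge(c-4\kappa_1)/\sqrt{N_1}\ge0.$$
It follows that $P_t(A)\ge N_1/4$ and $n_t(A)\ge N_1/120$ for all $t\ge T/2$.

*Step 4: Stopping and continuing are both costly.* If $R(T)\ge\Delta N_2/40$, we are done by (10). Otherwise $n_T(A)\le N_2$ and $n_T(2,u_1)\le T/20$.

Let $t\ge T/2$. On $\mathcal N$, the context $u_1$ has appeared at least $(1-o(1))T/6$ times, so $W_t(1,u_1)\ge T/10$. With $n=n_t(A)\in[N_1/120,N_2]$, equations (10) and (11) give
$$W_t(A)\bar\eta_t(A)\ge\frac1{4\sqrt n}\min\Big\{\frac ng,\frac T{60}\Big\}\ge c\Lambda\sqrt T.$$
The adjugate of $B_{1,t}$ has norm at most $CT$, and $\det B_{1,t}\le CT^2$. So (4) and (7) yield
$$\hat\delta_t(u_0)\ge-\epsilon+\frac{cT\cdot\Lambda\sqrt T-CT}{\det B_{1,t}}\ge-\epsilon+\frac c{\sqrt{N_2}}>0$$
for small $\kappa_2$. Faithfulness gives $P_T(1,u_0)\ge T/5$, so $R(T)\ge c\epsilon T$. By (10), this proves part 1.

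*Step 5: Algorithm 1 closes contexts correctly.* Now take $g,N_1,N_2$ as in Algorithm 1. The first three quantities in (10) remain equal, and they are at most $2\Lambda\sqrt T$. Work on $\mathcal N\cap\mathcal S_1$. If $J\ge1$, then $N_1>1$ and so $g\le\gamma$; in that case all weights are at most $1/g$.

We prove by induction on $t$ that a context closed at $t_j$, $j\le J$, receives its optimal arm in every later round. Call its other cell *frozen at $t_j$*. Assume the claim through round $t$, and fix $j\le J$ with $t_j\le t$.

- A cell frozen before $t_j$ has count at most $t_{j-1}\le2g^2t_j$. Hence $W_t|\bar\eta_t|\le C\sqrt{\ell t_j}$.
- Any other cell had probability at least $\frac12$ in each of the first $t_j$ rounds. Hence $W_t\ge n_t\ge ct_j$ and $|\bar\eta_t|\le C\sqrt{\ell/t_j}$.

For every $x$ not closed before $t_j$, inequality (6) therefore gives
$$|\hat\delta_t(x)-\delta(x)|\le C\sqrt{\ell/t_j}<\ell/(2\sqrt{t_j}).$$
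Applied at time $t_j$, this shows that a context closed then has $|\delta|>\ell/(2\sqrt{t_j})$. Applied at time $t$, it shows that $\hat\delta_t$ has the correct sign there, which completes the induction. It also shows that a context left open at $t_j$ has $|\delta|\le2\ell/\sqrt{t_j}$.

*Step 6: Summing the regret.* The regret through round $t_{J+1}$ is at most
$$2t_1+2\ell\sum_{j\le J}t_{j+1}/\sqrt{t_j}.$$
For $j<J$, the summand is at most $C\sqrt{t_{j+1}}/g$, and these terms sum geometrically to at most $C\sqrt{N_1}/g$. The summand for $j=J$ is at most $CN_2/\sqrt{N_1}$.

If $J\ge1$, then $t_1\le C\min\{\ell^3/g^2,N_1\}$. If $J=0$, then $t_1=\lceil N_1/g\rceil$ with $N_1<2\ell^3$. In both cases $t_1\le C\ell^{3/2}\sqrt{N_1}/g$.

After round $t_{J+1}$, only the contexts closed last contribute regret, and a greedy choice loses at most $|\hat\delta_t(x)-\delta(x)|$. Every unfrozen cell has $P_t\ge N_2/2\ge\gamma T/4$, so $n_t\ge cN_2$ and $W_t\ge ct$. Every frozen cell has $W_t|\bar\eta_t|\le C\sqrt{\ell N_1}/g$. For these contexts, (6) gives
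$$|\hat\delta_t(x)-\delta(x)|\le C\sqrt\ell\Big(\frac1{\sqrt{N_2}}+\frac{\sqrt{N_1}}{gt}\Big).$$
Summing over $t$ and using (10) gives $R(T)\le C\ell^{3/2}\Lambda\sqrt T$. ∎

### A.4 Proof of Theorem 3 and Corollary 1

Let the contexts be uniform on $v_z=(1,z)/\sqrt{10}$ for $z=0,1,2,3$. Rewards are noiseless, $\mu_2\equiv0$, and $\mu_1$ takes the values $(-\epsilon,\epsilon,3\epsilon,1)$ for a small absolute constant $\epsilon$.

As $\epsilon\to0$, the least-squares fit of $\mu_1$ tends to $(-0.2,\,0.1,\,0.4,\,0.7)$. So the least-squares policy is optimal. In Steps 1 and 2 we assume $\gamma>0$, work on $\mathcal N$, and write $W_z=W_t(1,v_z)$.

*Step 1: The inferior cell must be sampled.* We claim that for a small constant $\rho$,
$$n_T(1,v_0)\le\rho\gamma T\quad\Longrightarrow\quad R(T)\ge\epsilon T/100.\tag{12}$$
Suppose the left side holds and the right side fails. For $t\ge T/2$, we then have $W_0\le2\rho t$. By (3), $W_z\in[t/5,t/3]$ for $z=1,2,3$.

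The fit at $v_1$ is a continuous function of $(W_z/t)_z$, $\lambda/t$ and $\epsilon$. At $W_0=\lambda=\epsilon=0$ it equals
$$-\frac{1/W_1}{1/W_1+4/W_2+1/W_3}<-\frac1{10}.$$
By compactness, it stays negative for small $\rho,\epsilon$ and large $T$. Faithfulness then gives $P_T(2,v_1)\ge T/5$, so $R(T)\ge\epsilon T/25$, a contradiction. This proves (12).

If the left side of (12) fails, then $R(T)\ge\epsilon\rho\gamma T$. Part 1 follows.

*Step 2: BLTS samples it too rarely.* Let $\theta$ satisfy $v_z^\top\theta=\epsilon(2z-1)$. Identity (4) holds for arm 1 with the residuals $(0,0,0,1-5\epsilon)$ in place of $\bar\eta$. Direct calculation gives
$$v_0^\top B^{-1}v_3=\frac{\lambda-(W_1+W_2)/5}{10\det B},\qquad\det B\ge cW_0W_3.$$
Together with Lemma 2, this yields $\hat\delta_t(v_0)\le-\epsilon+C/W_0$.

So $\hat\delta_t(v_0)\le-\epsilon/2$ once $n_t(1,v_0)$ exceeds a constant. By (3), this happens before $P_t(1,v_0)$ reaches $2\ell^3$. Hence $P_t(2,v_0)\ge P_t(1,v_0)-2\ell^3$ for all $t$.

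Let $k=C_2(\alpha^2\ell+\ell^3)$ with $C_2$ large. Once $n_t(1,v_0)\ge k$, (3) gives $n_t(2,v_0)\ge k/2$. From then on $s_t(v_0)^2\le3/k$, so $p_{t+1}(1\mid v_0)\le1/T$. Thus $P_t(1,v_0)$ grows by at most 1 more, and $n_T(1,v_0)\le2k$. Now (12) gives part 2.

*Step 3: The corollary.* Expected regret $o(T)$ on $\mathcal I$ forces $\alpha^2\ell+\ell^3>c\gamma T$ for large $T$. If $\gamma\le T^{-1/2}$, apply part 1 of Theorem 1. Otherwise $\alpha\ge cT^{1/4}/\sqrt\ell$, and we apply (8).

For the converse, the linear case is part 2 of Theorem 1. On a general fixed instance, work on $\mathcal N\cap\mathcal S_1$. Lemma 3 gives $P_t\ge\sqrt T$ in every cell for $t\ge\lceil4\sqrt T\rceil$. Uniformly over these $t$,
$$W_t(a,x)/t\to\pi(x),\qquad\bar\eta_t\to0,\qquad\lambda/t\to0.$$
So the fitted values converge to the population least-squares fits. Since there are no ties and $s_t\le C/\sqrt t$, each round after $O(\alpha^2\ell)$ departs from the least-squares policy with probability at most $T^{-3}$. ∎

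### A.5 Proof of Theorem 4

Contexts have the form $(1,h)/\sqrt2$ with $0\le h\le h_0$. Arm 2 pays 0. Arm 1 pays $\Delta\in(0,\frac12]$ plus an independent fair sign, unless stated otherwise.

Let $n_a$ and $W_a$ be the count and total weight of arm $a$, and let $S_k$ be the sum of the first $k$ signs. As $h_0\to0$, the two indices of BLUCB converge to
$$U_a=\frac{\sum_{i:a_i=a}w_ir_i}{2\lambda+W_a}+\frac\alpha{\sqrt{2\lambda+W_a}},$$
uniformly over histories of length at most $T$ and weights in $[1,1/\gamma]$. Note that $U_2>0$.

We condition on the first two assignments being arm 1 and then arm 2, which has probability $\frac14$. Put $\omega=\min\{\frac32,1/\gamma\}$ and $b=\frac{\omega-1}{2(\omega+1)}$. Choose a large $D=D(\gamma)$, then a large $\alpha_0=\alpha_0(D,\lambda)$, and set $n=\lceil D\alpha^2\rceil$.

*Step 1: Extreme radii.* In this step we use $h=0$ throughout.

If $\alpha\le\alpha_0$, take $\Delta=\frac12$. For a large constant $k$, the first $k$ signs are all negative with constant probability. Then $U_1<0$ after $k$ plays of arm 1, whatever the weights, so the regret is linear.

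If $n>T/10$, remove the noise and take $\Delta=\min\{\frac12,\alpha/\sqrt T\}\ge c$. Playing arm 1 when $n_1\ge T/2$ requires $\alpha/\sqrt{2\lambda+n_2/\gamma}\le3\alpha/\sqrt T$. So arm 2 is played at least $cT$ times.

*Step 2: Recording the noise in the contexts.* Now let $\alpha>\alpha_0$ and $n\le T/10$. Choose $\Delta\in[\alpha/(60\sqrt n),\,\alpha/(30\sqrt n)]$ outside a finite set, so that $U_1\ne U_2$ for all unit-weight histories with $n_1\ge1$. For small $h_0$, the next assignment after such a history does not depend on the values of $h$, so the adversary knows it in advance.

Let $M=T^2$. The adversary keeps an interval, initially $(0,2^{T+1})$, with midpoint $q$.

- Before a play of arm 1, including round 1, it presents $h=h_0M^{-q}$. It keeps the upper half of the interval if the sign is positive, and the lower half otherwise.
- Before a play of arm 2, including round 2, it presents $h=0$.

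The exception is the *trigger*, the first play of arm 2 with $n_1\ge n$. There it presents $h_*=h_0M^{-q}$, and afterwards it always presents $h=0$.

Before the trigger, the arms are completely separated, so all weights are indeed 1. At the trigger, observations with positive sign have $h\ge Mh_*$, and those with negative sign have $0<h\le h_*/M$.

*Step 3: The trigger comes early.* With probability at least $1-4ne^{-\alpha^2/800}\ge\frac12$, we have $|S_k|\le\alpha\sqrt k/20$ for all $k\le2n$. Work on this event.

Before the trigger, and while $n_1\le2n$, the index $U_1$ is within 10% of $\alpha/\sqrt{2\lambda+n_1}$. So an arm is played only if its value of $2\lambda+n_a$ is at most $1.24$ times that of the other arm. The trigger therefore occurs by round $4n<T/2$, with $n\le n_1\le2n$ and $n_2\ge0.8n_1$. The numbers $n_+$ and $n_-$ of positive and negative signs satisfy $|n_+-n_-|\le n_1/(20\sqrt D)$.

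*Step 4: The propensity model separates the signs.* Consider any later time up to which arm 1 has not been played again. Arm 2 has $m\ge0.8n_1$ observations at $h=0$ and one at $h_*$. Rescale $h$ so that $h_*=1$, which does not change the fitted probabilities.

Arm 1 has observations on both sides of 1, so there is no complete or quasi-complete separation, and the maximum likelihood fit exists. Write the fitted probability of arm 1 as $\hat p(h)=1/(1+e^{-\beta_0-\beta_1h})$. The score equations are
$$\sum_{i:a_i=1}h_i\big(1-\hat p(h_i)\big)=\hat p(1),\qquad\sum_{i:a_i=1}\big(1-\hat p(h_i)\big)=m\hat p(0)+\hat p(1).$$
By the first equation, the values $1-\hat p(h_i)$ over positive signs sum to at most $1/M$. Those observations have weight at most $1+2/M$. Also $\beta_1>0$, since otherwise the left side of the second equation would be below 1 and its right side above $m/2$.

The total log loss is at most $T\log2$. Applying this to the trigger gives $\beta_0+\beta_1\le T$. Applying it to an observation with negative sign gives $\beta_0+\beta_1/M\ge-T$. Thus $\beta_1\le3T$, and every observation with negative sign has $\hat p(0)\le\hat p(h_i)\le\hat p(0)+1/T$.

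The second equation now gives $\hat p(0)\le(n_-+1)/(m+n_-)\le\frac12$. So every observation with negative sign has weight at least $\omega$.

For large $D$ and $T$, the weighted average of the signs is therefore at most
$$\frac{(1+2/M)n_+-\omega n_-}{(1+2/M)n_++\omega n_-}\le-b.$$
Since $\Delta\le b/2$ and $W_1\ge n\ge2\lambda$, we get $U_1\le-b/4+D^{-1/2}\le-b/8$. For small $h_0$, BLUCB plays arm 2.

By induction, arm 1 is never played after the trigger. Hence $R(T)\ge\Delta T/2\ge cT$ with probability at least $\frac18$. ∎
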